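# Finite Sample Analysis of Offline Reinforcement Learning for Lipschitz Systems With Arbitrary Additive Noise: Upper and Lower Bounds via Spectral Coverage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We ask which offline datasets suffice to control a system $s'=g(s,a)+\xi$ with continuous, state-dependent action sets, when neither the data collection policy nor the law of the i.i.d. noise is known. The reward is known, the drift lies in a known bounded class, and the system is $L$-Lipschitz. The noise law is unrestricted, and no stability, Bellman completeness or concentrability is assumed. We introduce a coverage coefficient $\kappa$ defined through characteristic functions. For parametric drift classes, a min-max algorithm finds an $\epsilon$-optimal policy from $\tilde O((1+\kappa)/\epsilon^2)$ samples, times a polynomial in the dimensions, the effective horizon $H$ and $\log L$. Conversely, for every convex class of scalar drifts and every input distribution, some system requires $\Omega(\kappa/\epsilon^2)$ samples, with $\kappa$ evaluated at a coarser resolution. In particular, of two datasets with nearly the same feature covariance, one can need polynomially many samples in $H$ and the other exponentially many.

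**INDEX TERMS** Nonlinear control, persistency of excitation, reinforcement learning, statistical learning.

## I. INTRODUCTION

Offline reinforcement learning (ORL) computes a controller from logged transitions. In physical systems the actions are continuous, the feasible actions depend on the state, and the policy that produced the log is often unavailable. Regatti and Gupta [1] formulated ORL with these three features and proved an $O(1/\epsilon^4)$ sample bound for the min-max algorithm of [2], [3]. Their bound needs function classes that approximate Bellman backups. It also needs a bounded density ratio between every policy and the data. When the logged actions have no atoms, this ratio is infinite for every deterministic policy [4]. The question behind their work therefore remains: *what must a log contain for near-optimal continuous control to be learnable from it?*

We study this question for systems with an unknown drift and additive noise. If the noise is Gaussian and the drift is linear in known features [5], it suffices that the logged features have a well-conditioned covariance [6], [7]. This is the classical condition of persistent excitation. Those proofs use the fact that Gaussians with nearby means are close in total variation. For other noise laws, analyses such as the online bounds of [8], [9] multiply the drift error by a Lipschitz constant of the value function. Outside the contractive regime of [10], that constant can be exponential in the horizon. The model-free bounds of [4] allow continuous actions, but require approximate Bellman completeness.

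We show that for general noise the covariance has to be replaced by a Fourier quantity, which we call the *spectral coverage coefficient*. Throughout, the reward is known, the drift is bounded and realizable, and the system is Lipschitz.

1. A small coefficient suffices for learning at the rate $1/\epsilon^2$ with parametric drift classes. The bound holds for every noise law and is polynomial in the horizon (Theorem 1).
2. Linear dependence on the coefficient, at a coarser resolution, is necessary for every convex class of scalar drifts and every input distribution (Theorem 2).
3. For polynomial features and log-concave data, the coefficient is bounded by the usual covariance quantity. For data with few distinct inputs, it can be exponentially larger. With $D$ features, an experiment that must serve all systems needs about $DH$ distinct inputs, up to logarithms, and this many suffice (Theorem 3 and Corollary 1).

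### A. EXAMPLES OF SYSTEMS WITH NON-GAUSSIAN NOISE

In the battery model of [1], the generation is random while the charge evolves deterministically, so the noise is confined to a line. In a mechanical system, disturbances enter the velocities but not the positions. In inventory control, demand may be discrete or heavy-tailed. With singular or discrete noise, an arbitrarily small drift error can make the estimated and true transition laws mutually singular.

### B. NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{2,\mu}$ for the norm of $L^2(\mu)$, and $i$ for the imaginary unit. The effective horizon is $H=1/(1-\gamma)$. The notation $\tilde O$ hides logarithmic factors.

## II. PROBLEM FORMULATION

The state space $\mathcal S\subseteq\mathbb R^d$ is closed, and the action space $\mathcal A$ is a compact subset of a Euclidean space. The feasible sets $\Gamma(s)\subseteq\mathcal A$ are nonempty, and $\mathcal B=\{(s,a):a\in\Gamma(s)\}$ is closed. From $x=(s,a)\in\mathcal B$, the system moves to
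$$s'=g^*(x)+\xi\in\mathcal S,\tag{1}$$
where $\xi$ is drawn independently of the past from a fixed law $P_\xi$. This law is unknown and need not have a density or any moment.

Policies choose feasible actions and may be randomized and history dependent. For a fixed initial distribution and $\gamma\in(0,1)$, let
$$v^\pi=\mathbb E^\pi\sum_{h\ge0}\gamma^hR(x_h),\qquad v^*=\sup_\pi v^\pi .$$
The law of $x_h$ under any policy is called *admissible*. The occupation measure $d^\pi$ is the mixture of these laws under $\pi$ with weights $(1-\gamma)\gamma^h$.

*Assumption 1:*

1. The reward $R:\mathcal B\to[0,1]$ is continuous. Both $R$ and $\Gamma$ are known.
2. The drift $g^*$ belongs to a known class $\mathcal G$ of continuous maps from $\mathcal B$ to the unit ball of $\mathbb R^d$.
3. For a known $L\ge1$, every $(s,a)\in\mathcal B$ and every $\bar s\in\mathcal S$, there is $\bar a\in\Gamma(\bar s)$ such that
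$$|R(s,a)-R(\bar s,\bar a)|\le L|s-\bar s|,\qquad \sup_{g\in\mathcal G}|g(s,a)-g(\bar s,\bar a)|\le L|s-\bar s| .$$

The last condition holds if $R$ and the drifts are uniformly Lipschitz and $\Gamma$ is Lipschitz in the Hausdorff metric. We do not require $\gamma L<1$, so chaotic systems are allowed.

### A. DATA COLLECTION POLICY AND ORL PROBLEM

The learner receives transitions $(x_j,s_j')_{j=1}^n$ generated by (1) and must return a policy.

*Assumption 2:* There are a distribution $\mu$ on $\mathcal B$ and $\alpha\in(0,1]$ such that the conditional law of $x_j$, given the earlier transitions, dominates $\alpha\mu$.

I.i.d. data is the case $\alpha=1$. The learner knows neither $\mu$ nor $\alpha$.

### B. KEY DIFFICULTIES AND SOLUTION APPROACH

There are three difficulties. An arbitrary noise law cannot be estimated in total variation. A drift error of order $n^{-1/2}$ can be amplified by $L^h$ in $h$ steps. Finally, the learned policy may use only actions of $\mu$-measure zero.

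Our approach is to predict the expected next value *for every translation of the value function at once*. The resulting error is tied to a translation-invariant distance on $\mathbb R^d$. Its triangle inequality lets us extrapolate beyond the data.

Let $\mathcal N(\zeta)$ be the size of a smallest subset of $\mathcal G$ that covers $\mathcal G$ within $\zeta$ in the supremum norm. Fix $\delta\in(0,1)$ and a number of rounds $1\le K\le n/2$. Set
$$m=\Big\lfloor\frac n{2K}\Big\rfloor,\quad \lambda=\frac{L^{-K}}{\sqrt m},\quad A=2d\log\frac3\lambda,\quad \rho^2=\frac{A+\log(4K\mathcal N(\lambda)/\delta)}{m}.\tag{2}$$
Let $\mathcal G_0\subseteq\mathcal G$ be a smallest $\lambda$-cover, and let $\chi(y)=\max\{1-\lambda|y|,0\}$. Split the data into consecutive blocks $I_1,J_1,\dots,I_K,J_K$ of size $m$. Starting from $V_0=0$, round $k$ proceeds as follows.

**Step 1.** With $\ell=L^{k-1}$, extend the current value function to $\mathbb R^d$ by
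$$U(y)=\min\Big\{1,\ \inf_{s\in\mathcal S}\big(V_{k-1}(s)/H+\ell|y-s|\big)\Big\}.$$

**Step 2.** For each $g\in\mathcal G_0$, use its residuals as a model of the noise:
$$\widehat W_g(y)=\frac1m\sum_{j\in I_k}U\big(y+s_j'-g(x_j)\big),\qquad \Phi_g(x,y)=\chi(y)\,\widehat W_g\big(y+g(x)\big).$$

**Step 3.** For each unordered pair $g,g'$, let $y_{gg'}(x)$ maximize $|\Phi_g(x,y)-\Phi_{g'}(x,y)|$ over $|y|\le1/\lambda$. With $y_j=y_{gg'}(x_j)$ and $o_j=\chi(y_j)U(y_j+s_j')$, put
$$\mathcal L(g,g')=\frac1m\sum_{j\in J_k}\Big[\big(\Phi_g(x_j,y_j)-o_j\big)^2-\big(\Phi_{g'}(x_j,y_j)-o_j\big)^2\Big].$$

**Step 4.** Compute
$$\hat g\in\arg\min_{g\in\mathcal G_0}\max_{g'\in\mathcal G_0}\mathcal L(g,g').$$
The *plain* variant takes $\mathcal C=\{\hat g\}$. The *pessimistic* variant adds to $\mathcal C$ every $g$ with $\max_{g'}\mathcal L(g,g')\le37\rho^2$.

**Step 5.** Set
$$Q_k(x)=R(x)+\gamma H\min_{g\in\mathcal C}\Phi_g(x,0),\qquad V_k(s)=\max_{a\in\Gamma(s)}Q_k(s,a).$$

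The output $\hat\pi$ is greedy for $Q_{K-h}$ at time $h<K$, and takes any feasible action afterwards. All maximizations involve continuous functions on compact sets, so the maximizers can be chosen measurably.

Several ingredients are borrowed. The difference of squared losses follows [1]–[3]. Residuals serve as noise samples in [11], models are fitted to value targets in [12], pairwise tests follow [13], and pointwise pessimism follows [14]. The maximization over translations is what allows extrapolation here.

**TABLE 1.** Offline guarantees for continuous actions.

| Work | Model | Coverage | Dependence on $\epsilon$ |
|---|---|---|---|
| [1] | Bellman-complete classes | Density ratio | $\epsilon^{-4}$ |
| [4] | Bellman-complete class, residuals $\beta$-smooth in the action, $\beta\le2$ | Density bounds | $\epsilon^{-2-\dim\mathcal A/\beta}$ |
| [6], [7] | Feature-linear drift, Gaussian noise | Feature covariance | $\epsilon^{-2}$ |
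| This paper | Parametric Lipschitz drift, any additive noise | Spectral | $\epsilon^{-2}$ |

### C. PRELIMINARIES

*Definition 1 (Spectral coverage):* Let $\lambda>0$, let $\nu$ be a distribution on $\mathcal B$, and let $X,X'\sim\mu$ and $Y\sim\nu$ be independent. Define
$$\kappa_\lambda(\nu)=\sup_{q\in\mathcal G-\mathcal G}\ \sup_{t\in\mathbb R^d\setminus\{0\}}\ \frac{\mathbb E\big|e^{it\cdot q(Y)}-e^{it\cdot q(X)}\big|^2}{\mathbb E\big|e^{it\cdot q(X')}-e^{it\cdot q(X)}\big|^2+\lambda^2|t|^2}.\tag{3}$$
We write $\kappa_\lambda(x)$ when $\nu$ is the point mass at $x$, and call $\lambda$ the *resolution*.

As $t\to0$, the ratio in (3) becomes a ratio of second moments, which is the usual notion of feature coverage. At large $t$ it detects *aliasing*: a drift error that is nearly constant modulo $2\pi/|t|$ on the data, but not under $\nu$. If $\nu\le C\mu$, then $\kappa_\lambda(\nu)\le C$.

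## III. ASSUMPTIONS AND MAIN RESULTS

*Assumption 3 (Finite capacity):* $\mathcal N(\zeta)<\infty$ for every $\zeta>0$.

*Theorem 1 (Upper bound):* Suppose Assumptions 1–3 hold, and use the parameters (2). With probability at least $1-\delta$, simultaneously for all policies $\pi$,
$$v^\pi-v^{\hat\pi}\le H\gamma^K+\frac{1200\,H^2A\rho}{\sqrt\alpha}\,\big(1+\sqrt{\kappa}\big).\tag{4}$$
For the pessimistic variant, $\sqrt\kappa=\mathbb E_{x\sim d^\pi}\sqrt{\kappa_\lambda(x)}$. For the plain variant, $\kappa$ is the supremum of $\kappa_\lambda(\nu)$ over admissible $\nu$.

The pessimistic variant thus needs coverage of the comparator only. The coefficient of the plain variant never exceeds the concentrability coefficient of [1].

*Theorem 2 (Lower bound):* Let $\gamma\ge1/2$, let $0<\epsilon\le1/400$, and let $M\ge2$ be an integer. Let $\mathcal I$ be a compact Euclidean set of inputs, and let $\mathcal F$ be any convex class of continuous functions $\mathcal I\to[-\frac14,\frac14]$. Fix any distribution $\mu_0$ on $\mathcal I$ and any $u_0\in\mathcal I$. Let $\kappa$ be the coefficient (3) of $(\mathcal F,\mu_0)$ at $u_0$, with resolution $\lambda=M^{-H}/\epsilon$.

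There is a model satisfying Assumption 1, with $d=3$ and $L=4M^2$, that has the following properties.

1. Each action contains an input $u\in\mathcal I$, and the only unknown part of the drift is $f(u)$ with $f\in\mathcal F$.
2. The data is i.i.d. with inputs drawn from $\mu_0$.
3. If $1\le n\le10^{-7}\kappa/\epsilon^2$, there are two choices of $(f,P_\xi)$ such that every learner has $v^*-\mathbb E\,v^{\hat\pi}>\epsilon$ for one of them. For both choices, the optimal policy uses only the input $u_0$.

Next, consider drifts that are linear in features $\phi:\mathcal B\to\mathbb R^D$ with $|\phi|\le1$:
$$\mathcal G\subseteq\{g_0+\Theta\phi:\ \|\Theta\|_{\rm op}\le B\},\qquad B\ge1.\tag{5}$$
Let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\phi$ under $\mu$.

*Theorem 3 (Size of the coefficient):* Let $0<\lambda\le1$.

1. Suppose (5) holds and $\Sigma$ is invertible. Then
$$\kappa_\lambda(x)\le c\,\big(1+(\phi(x)-\bar\phi)^\top\Sigma^{-1}(\phi(x)-\bar\phi)\big)$$
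in each of the following cases.
   - The features are polynomials of degree at most $r$, and $\mu$ is log-concave. Here $c$ depends only on $r$.
   - On some open ball where $\mu$ has a density bounded below, $\phi$ is $C^1$ and $1,\phi_1,\dots,\phi_D$ are linearly independent. Here $c$ depends only on $\phi$ and $\mu$.
2. For every class (5), there is a distribution $\mu$ with at most $n_0+1$ atoms, where $n_0\le4D\log(9DB/\lambda)$, such that $\sup_x\kappa_\lambda(x)\le8n_0^2+4$. The law of $\phi$ under $\mu$ depends only on $\phi(\mathcal B)$, $B$ and $\lambda$.
3. Let $\mathcal I$ be the unit ball of $\mathbb R^D$ and $\mathcal F=\{u\mapsto\theta\cdot u:|\theta|\le\frac14\}$. Every $\mu_0$ supported on $n_0$ points has an input $u_0$ with
$$\kappa_\lambda(u_0)\ge\frac{\lambda^{-2D/(n_0+D)}}{400D}.$$

#### 1) DEPENDENCE ON THE FUNCTION CLASS AND ON $\epsilon$

Suppose $\log\mathcal N(\zeta)\le\mathtt d_{\mathcal G}\log(3B/\zeta)$ for $\zeta\le1$. This holds for (5) with $\mathtt d_{\mathcal G}=dD$, and for any class with a bounded Lipschitz parametrization. Take $K=\lceil H\log(2H/\epsilon)\rceil$, and let $\kappa$ bound the coefficient in Theorem 1. Then the right side of (4) is at most $\epsilon$ with
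$$n=\tilde O\left(\frac{(1+\kappa)\,d^2\,(d+\mathtt d_{\mathcal G})\,H^8\,(1+\log L)^3}{\alpha\,\epsilon^2}\right).\tag{6}$$
No property of the noise appears in (6).

#### 2) DEPENDENCE ON THE DATA

*Corollary 1 (Number of distinct inputs):*

1. Under Assumption 1 and (5), there is a data distribution on $\tilde O(DH(1+\log L))$ points from which an $\epsilon$-optimal policy is learnable with a number of samples polynomial in $d,D,H,\log L,\log(B/\delta)$ and $1/\epsilon$.
2. Let $H\ge9$ and $\epsilon=1/400$. For every input distribution on $n_0$ points of the unit ball of $\mathbb R^D$, there is a model (5), with $d=3$, $L=16$ and the input as feature vector, that needs $\Omega\big(2^{2HD/(n_0+D)}/D\big)$ samples.

*Proof:* Part 1 follows from (6) and Theorem 3(2). Part 2 follows from Theorem 2 with $M=2$ and Theorem 3(3). ■

An experiment that is chosen from the range of the features, and must give polynomial sample complexity for every such system, therefore needs $n_0+D=\Omega(DH/\log(DH))$.

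For a concrete comparison, consider the models of Theorem 2 with linear $f$. Inputs uniform on the signed coordinate vectors have covariance $I/D$ and can require $\Omega(2^{2H/3}/D)$ samples. Inputs uniform on the ball have covariance $I/(D+2)$, and polynomially many suffice by Theorem 3(1).

## IV. PROOF OF THEOREM 1

### A. PROOF OUTLINE

Within round $k$, define
$$W(y)=\mathbb E\,U(y+\xi),\qquad \Phi^*(x,y)=\chi(y)W\big(y+g^*(x)\big),\qquad \Delta_g(x)=\sup_y|\Phi_g(x,y)-\Phi^*(x,y)|.$$
Lemma 1 reduces the policy loss to the errors $\Delta_g$. Lemma 2 bounds these errors under $\mu$. Lemmas 3 and 4 carry the bound to any other distribution.

### B. RELATION BETWEEN THE POLICY LOSS AND THE BACKUP ERRORS

*Lemma 1:* Let $\varepsilon_k(x)=\gamma H\big(\min_{g\in\mathcal C}\Phi_g(x,0)-\Phi^*(x,0)\big)$, computed in round $k$. For every $\pi$,
$$v^\pi-v^{\hat\pi}\le H\gamma^K+\sum_{h<K}\gamma^h\Big(\mathbb E^{\hat\pi}\varepsilon_{K-h}(x_h)-\mathbb E^{\pi}\varepsilon_{K-h}(x_h)\Big).$$

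*Proof:* We first show by induction that $V_k$ takes values in $[0,H]$ and is $HL^k$-Lipschitz. In round $k$, the functions $U$ and $\widehat W_g$ are $L^{k-1}$-Lipschitz with values in $[0,1]$. Hence $0\le Q_k\le1+\gamma H=H$. By Assumption 1(3), $V_k$ has Lipschitz constant at most $L+\gamma HL^k\le HL^k$.

It follows that $U=V_{k-1}/H$ on $\mathcal S$, so
$$Q_k(x)=R(x)+\gamma\,\mathbb E[V_{k-1}(s')\mid x]+\varepsilon_k(x).$$
Since $V_{K-h}(s_h)\ge Q_{K-h}(x_h)$, telescoping gives
$$\mathbb E\,V_K(s_0)\ge\mathbb E^\pi\sum_{h<K}\gamma^h\big(R(x_h)+\varepsilon_{K-h}(x_h)\big),$$
with equality for $\hat\pi$. The rewards from time $K$ onward contribute between $0$ and $H\gamma^K$. ■

### C. USING CONCENTRATION INEQUALITIES

Fix $g^\circ\in\mathcal G_0$ within $\lambda$ of $g^*$. Since $m\rho^2\ge\log36$, we have
$$\lambda\le\ell\lambda\le m^{-1/2}\le0.54\rho.\tag{7}$$

*Lemma 2:* With probability at least $1-\delta$, the following hold in every round:

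1. $\sup_x\Delta_{g^\circ}(x)\le3\rho$;
2. $\max_{g'}\mathcal L(g^\circ,g')\le37\rho^2$;
3. $\|\Delta_g\|_{2,\mu}\le23\rho/\sqrt\alpha$ for all $g\in\mathcal C$.

*Proof:* Condition on the earlier rounds, which fixes $U$. The noises $\xi_j$, $j\in I_k$, are then i.i.d.

The ball of radius $2/\lambda$ has a $\lambda$-net of size at most $(1+4/\lambda^2)^d\le e^A$. By Hoeffding's inequality, outside an event of probability $2e^{A-m\rho^2}\le\delta/(2K)$,
$$\Big|\frac1m\sum_{j\in I_k}U(z+\xi_j)-W(z)\Big|\le\frac\rho{\sqrt2}+2\ell\lambda\qquad\text{for all }|z|\le2/\lambda.$$
If $\chi(y)>0$, this applies to $z=y+g^*(x)$. Replacing $g^*$ by $g^\circ$, both in $z$ and in $\xi_j=s_j'-g^*(x_j)$, changes the average by at most $2\ell\lambda$. Claim 1 now follows from (7).

Condition also on $I_k$, fix $g\in\mathcal G_0$, and consider $\mathcal L(g,g^\circ)$. Put
$$w(x)=(\Phi_g-\Phi_{g^\circ})\big(x,y_{gg^\circ}(x)\big),\qquad e_j=\Phi^*(x_j,y_j)-o_j .$$
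By claim 1, the $j$th summand of $\mathcal L(g,g^\circ)$ is at least
$$w(x_j)^2-6\rho|w(x_j)|+2w(x_j)e_j\ \ge\ Z_j-36\rho^2,\qquad Z_j:=\tfrac34w(x_j)^2+2w(x_j)e_j .$$
Given the past and $x_j$, the variable $e_j$ is centered and lies in an interval of length one. Hoeffding's lemma and $|w|\le1$ give
$$\mathbb E[e^{-Z_j}\mid\text{past},x_j]\le e^{-w(x_j)^2/4}\le1-w(x_j)^2/5 .$$
By Assumption 2, $\mathbb E[e^{-Z_j}\mid\text{past}]\le\exp(-\alpha\|w\|_{2,\mu}^2/5)$.

Apply Markov's inequality to $\exp(-\sum_jZ_j)$ and take a union bound over $g$. Outside an event of probability $\mathcal N(\lambda)e^{-m\rho^2}\le\delta/(2K)$,
$$\mathcal L(g,g^\circ)\ge\frac\alpha5\|w\|_{2,\mu}^2-37\rho^2\qquad\text{for all }g\in\mathcal G_0.\tag{8}$$
Claim 2 follows because $\mathcal L$ is antisymmetric.

By claim 2, every $g\in\mathcal C$, including $\hat g$, satisfies $\mathcal L(g,g^\circ)\le37\rho^2$. Then (8) gives $\|w\|_{2,\mu}^2\le370\rho^2/\alpha$. By the choice of $y_{gg^\circ}$, we have $\Delta_g\le|w|+3\rho$, which proves claim 3. A union bound over the rounds completes the proof. ■

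### D. FROM CHARACTERISTIC FUNCTIONS TO EXTRAPOLATION

The next lemma is the main step. It shows that a comparison valid for all complex exponentials is also valid for every Lipschitz translation-invariant distance. The loss is only logarithmic in the Lipschitz constant, much as in Bourgain's embedding theorem [15].

*Lemma 3:* Let $N:\mathbb R^d\to[0,\infty)$ be even and subadditive, with $N(z)\le\Lambda|z|$ for some $\Lambda\ge1$. Let $Z_0,Z_1$ be random vectors with $|Z_0|\le4$ and
$$\mathbb E|e^{it\cdot Z_1}-1|^2\le\kappa\big(\mathbb E|e^{it\cdot Z_0}-1|^2+\lambda^2|t|^2\big)\qquad\text{for all }t.\tag{9}$$
If $\mathbb E N(Z_0)^2\le\sigma^2$ and $\lambda\Lambda\le\sigma\le1$, then
$$\mathbb E N(Z_1)\le12\sqrt\kappa\,\sigma\,d\log(64\Lambda/\sigma).$$

*Proof:* Let $\bar N(z)=N(z)+\sigma|z|/4$. This function is even, subadditive and $2\Lambda$-Lipschitz, and $\mathbb E\bar N(Z_0)^2\le4\sigma^2$. For $b>0$, put $F=e^{-b\bar N}$ and $F_v=F(\cdot+v)$. All norms below are in $L^2(\mathbb R^d)$.

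Multiply (9) by $|\widehat F(t)|^2$ and integrate. By Plancherel's theorem,
$$\mathbb E\|F_{Z_1}-F\|^2\le\kappa\big(\mathbb E\|F_{Z_0}-F\|^2+\lambda^2\|\nabla F\|^2\big).$$
We have $|\bar N(z+v)-\bar N(z)|\le\bar N(v)$. Together with $|e^{-p}-e^{-p'}|\le\frac12|p-p'|(e^{-p}+e^{-p'})$, this gives $\|F_v-F\|\le b\bar N(v)\|F\|$. Also, $|\nabla F|\le2b\Lambda F$ almost everywhere. Hence
$$\mathbb E\|F_{Z_1}-F\|^2\le8\kappa b^2\sigma^2\|F\|^2.\tag{10}$$

We next show that $F$ and $F_v$ overlap little when $\bar N(v)$ is large. The sum $\bar N(z)+\bar N(z+v)$ is at least $\bar N(v)$ and at least $\sigma|z|/4$, so it is at least their average. Therefore
$$\frac{\langle F,F_v\rangle}{\|F\|^2}\le e^{-b\bar N(v)/2}\,\frac{\int e^{-b\sigma|z|/8}dz}{\int e^{-4b\Lambda|z|}dz}=e^{-b\bar N(v)/2}\Big(\frac{32\Lambda}\sigma\Big)^d .$$
Let $a=d\log(64\Lambda/\sigma)$. If $\bar N(v)\ge2a/b$, this ratio is at most $1/2$, and so $\|F_v-F\|^2\ge\|F\|^2$.

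For any $r>0$, take $b=2a/r$ in (10). We obtain
$$\mathbb P\{\bar N(Z_1)\ge r\}\le\min\{1,\ 32\kappa a^2\sigma^2/r^2\}.$$
Integrating over $r$ gives $\mathbb E\bar N(Z_1)\le2\sqrt{32\kappa}\,a\sigma\le12\sqrt\kappa\,a\sigma$. ■

*Lemma 4:* On the event of Lemma 2, for every round, every $g\in\mathcal C$ and every distribution $\nu$ on $\mathcal B$,
$$\mathbb E_\nu\Delta_g\le\frac{600A\rho}{\sqrt\alpha}\Big(1+\sqrt{\kappa_\lambda(\nu)}\Big).$$

*Proof:* Let $\sigma=50\rho/\sqrt\alpha$. Since $\Delta_g\le1$, we may assume $\sigma\le1$. Put $q=g-g^*$ and $\Psi=\chi W$, and define
$$\tilde\Delta(x)=\big\|\chi\widehat W_g-\Psi(\cdot-q(x))\big\|_\infty,\qquad N(z)=\|\Psi(\cdot+z)-\Psi\|_\infty .$$
A change of variable gives
$$\tilde\Delta(x)=\sup_y\big|(\chi\widehat W_g)(y+g(x))-(\chi W)(y+g^*(x))\big| .$$
As $\chi$ is $\lambda$-Lipschitz and the drifts are bounded by one, $|\tilde\Delta-\Delta_g|\le2\lambda$. By Lemma 2 and (7), $\|\tilde\Delta\|_{2,\mu}\le\sigma/2$.

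The function $N$ is even and subadditive, and $N(z)\le2\ell|z|$. The triangle inequality gives
$$\tilde\Delta(x)-\tilde\Delta(x')\le N\big(q(x)-q(x')\big)\le\tilde\Delta(x)+\tilde\Delta(x').\tag{11}$$

With $X,X',Y$ as in Definition 1, take $Z_0=q(X')-q(X)$ and $Z_1=q(Y)-q(X)$. The right inequality in (11) gives $\mathbb EN(Z_0)^2\le\sigma^2$. Condition (9) holds with $\kappa=\kappa_\lambda(\nu)$. By (7), we have $2\ell\lambda\le\sigma$ and $d\log(128\ell/\sigma)\le A$.

Lemma 3 with $\Lambda=2\ell$ and the left inequality in (11) now yield
$$\mathbb E_\nu\Delta_g\le2\lambda+\frac\sigma2+12A\sigma\sqrt{\kappa_\lambda(\nu)}\le12A\sigma\Big(1+\sqrt{\kappa_\lambda(\nu)}\Big).\qquad■$$

### E. PROOF OF THEOREM 1

Work on the event of Lemma 2.

For the plain variant, $|\varepsilon_k|\le H\Delta_{\hat g}$. Apply Lemma 4 to the laws of $x_h$ under $\pi$ and under $\hat\pi$, and substitute into Lemma 1. Lemma 4 holds for all $\nu$ at once, so the dependence of $\hat\pi$ on the data causes no difficulty.

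For the pessimistic variant, $g^\circ\in\mathcal C$, and therefore $\varepsilon_k\le3H\rho$ everywhere. Lemma 4 applied to point masses gives
$$-\varepsilon_k(x)\le H\max_{g\in\mathcal C}\Delta_g(x)\le\frac{600HA\rho}{\sqrt\alpha}\Big(1+\sqrt{\kappa_\lambda(x)}\Big).$$
In Lemma 1, use the first bound under $\hat\pi$ and the second under $\pi$. This proves (4). ■

## V. DISCUSSION

### A. SINGLE SAMPLE PATH

Suppose the log is one trajectory, and the law of $x_{h+\tau}$ given the history up to $s_{h+1}$ dominates $\alpha\mu$. Keeping every $\tau$th transition after an initial $\tau$ steps gives data satisfying Assumption 2. The bound (6) then holds with an extra factor $\tau$.

### B. HOW CLOSELY THE BOUNDS MATCH

For the systems of Theorem 2, the upper and lower bounds both scale as $\kappa_\lambda(u_0)/\epsilon^2$ when the coefficient is at least one. Two gaps remain. The first is the polynomial factor in (6), which we have not optimized. The second is the resolution. For fixed accuracy, $\log(1/\lambda)$ is of order $H\log L$ in the lower bound and of order $H\log H\log L+\log n$ in the upper bound.

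### C. LIMITATIONS

The algorithm enumerates a cover and performs exact maximizations, so the results concern samples and not running time. The proofs need a realizable drift and a noise law that does not depend on the state or action. They do not cover general MDPs.

## VI. CONCLUSION

Lipschitz systems with a parametric drift, a known reward and continuous state-dependent action sets can be controlled from offline data under any i.i.d. additive noise. The sample size is polynomial in the horizon and linear in the spectral coverage coefficient. The lower bound shows that this coefficient cannot be replaced by feature covariance. Efficient algorithms and state-dependent noise remain open.

## APPENDIX A
## PROOF OF THEOREM 2

The noise below is a smooth bump with a fast periodic modulation, similar to the hard distributions of [16]. An expanding map converts the phase of the modulation into reward. We may assume $\kappa\ge10^7\epsilon^2$, since otherwise claim 3 is vacuous.

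**Choice of frequency.** By (3), there are $f_0,f_1\in\mathcal F$ and $t>0$ whose ratio exceeds $\kappa/2$. Put $q=f_1-f_0$. Conditioning on $X$ gives a point $\bar u$ such that $\vartheta(u)=t\,(q(u)-q(\bar u))$ satisfies
$$|e^{i\vartheta(u_0)}-1|^2>\frac\kappa2\big(\mathbb E_{\mu_0}|e^{i\vartheta}-1|^2+\lambda^2t^2\big).$$
Let $\tau\in(0,\pi]$ be the distance from $\vartheta(u_0)$ to $2\pi\mathbb Z$, and let $j=\lfloor\pi/\tau\rfloor$. Then $j\tau\in(\pi/2,\pi]$. Replace $t$ by $jt$, and hence $\vartheta$ by $j\vartheta$. Since $|e^{ij\vartheta}-1|\le j|e^{i\vartheta}-1|$, we now have
$$\big|\sin(\vartheta(u_0)/2)\big|\ge\frac1{\sqrt2},\qquad \mathbb E_{\mu_0}|e^{i\vartheta}-1|^2+\lambda^2t^2\le\frac{2\pi^2}\kappa.\tag{12}$$
Set $J=\lceil H\rceil$, $T=4\pi M^J$ and $\beta=200\epsilon\le\frac12$. By (12), $t/T\le\epsilon/\sqrt\kappa\le1$. Convexity then gives $f_0+(t/T)q\in\mathcal F$.

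**The system.** The state is $(c,y,z)\in\{0,\pm\frac14,\pm\frac12\}\times[-\frac12,\frac12]^2$ and starts at the origin. Actions are pairs $(b,u)$. When $c=0$, the feasible actions are the *probes* $(0,u)$, $u\in\mathcal I$, and the two *commitments* $(\pm1,u_0)$. When $c\neq0$, only $(0,u_0)$ is feasible.

Let $\mathsf T_M$ be the Chebyshev polynomial, so that $\mathsf T_M(\cos\theta)=\cos M\theta$. Choose $y_0$ with $T(f_0(u_0)-y_0)=(\pi-\vartheta(u_0))/2$. The drift and reward are as follows.

| $c$ | Drift | Reward |
|---|---|---|
| $0$ | $\big(b/4,\ f(u),\ 0\big)$ | $b^2$ |
| $\pm\frac14$ | $\big(\pm\frac12,\ f(u),\ \frac12\cos(4\pi M(y-y_0))\big)$ | $\frac12$ |
| $\pm\frac12$ | $\big(\pm\frac12,\ f(u),\ \frac12\mathsf T_M(2z)\big)$ | $\frac12\pm z$ |

States with different $c$ are at least $\frac14$ apart, and $|\mathsf T_M'|\le M^2$ on $[-1,1]$. So Assumption 1 holds with $L=\max\{8,2\pi M,M^2\}\le4M^2$. The data consists of probes at the initial state, with $u\sim\mu_0$.

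The noise acts only on $y$. Its density is
$$w(\xi)\big(1+\beta\cos(T\xi+\varphi)\big),\qquad w(\xi)=4\cos^2(2\pi\xi)\,\mathbf 1\{|\xi|\le\tfrac14\}.$$
This is a probability density, because $\int w=1$ and
$$\int w(\xi)e^{4\pi ij\xi}d\xi=0\qquad\text{for all integers }|j|\ge2.\tag{13}$$
Hypothesis 0 is $(f,\varphi)=(f_0,0)$. Hypothesis 1 is $(f,\varphi)=\big(f_0+(t/T)q,\ tq(\bar u)\big)$.

**Values.** Suppose the controller commits to $b=\pm1$ at time $0$, and let $y_1=f(u_0)+\xi$. At time $k+1$, for $k\ge1$, we have $z=\frac12\cos(4\pi M^k(y_1-y_0))$.

For $k\ne J$, the integers $M^k$ and $M^k\pm M^J$ are nonzero multiples of $M$, so $\mathbb Ez=0$ by (13). For $k=J$,
$$\mathbb Ez=\frac\beta4\cos\big(T(f(u_0)-y_0)-\varphi\big).$$
The commitment therefore has value $1+\gamma H/2+bG$ under hypothesis 0 and $1+\gamma H/2-bG$ under hypothesis 1, where
$$G=\gamma^{J+1}\,\frac\beta4\,\sin\big(\vartheta(u_0)/2\big).$$
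For $\gamma\ge\frac12$ we have $\gamma^{J+1}\ge\gamma^{H+2}\ge\frac1{16}$. By (12), $|G|\ge\beta/91$.

A probe only delays the commitment and loses at least $(1-\gamma)(1+\gamma H/2)\ge\frac12$. Thus the optimal policy commits at once and uses only $u_0$. Moreover, for any first action, the losses under the two hypotheses sum to at least $2|G|$.

**Indistinguishability.** Given the input $u$, the variable $y'-f_0(u)$ has the following densities under the two hypotheses:
$$p_0(r)=w(r)(1+\beta\cos Tr),\qquad p_1(r)=w\big(r-tq(u)/T\big)\big(1+\beta\cos(Tr-\vartheta(u))\big).$$
We change the phase first and then shift the envelope. Using $\beta\le\frac12$ and $\|(\sqrt w)'\|_2=2\pi$, we get
$$\|\sqrt{p_0}-\sqrt{p_1}\|_2\le\beta|e^{i\vartheta(u)}-1|+\frac{8t|q(u)|}T\le\beta\big(|e^{i\vartheta(u)}-1|+\lambda t\big).$$
By (12), the square of this distance has mean at most $4\pi^2\beta^2/\kappa$ under $\mu_0$.

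This squared Hellinger distance is subadditive over independent samples, and its square root bounds total variation. For $n\le10^{-7}\kappa/\epsilon^2$, the two laws of the dataset are therefore within $2\pi\beta\sqrt{n/\kappa}\le\frac12$ in total variation. The two expected losses then sum to at least $|G|$, so one of them is at least $\beta/182>\epsilon$. ■

## APPENDIX B
## PROOF OF THEOREM 3

Under (5), $t\cdot q(x)=\omega\cdot\phi(x)$ for some $\omega\in\mathbb R^D$ with $|\omega|\le2B|t|$.

**Part 1.** Let $s(\omega)=(\omega^\top\Sigma\omega)^{1/2}$ and
$$b(\omega)=\mathbb E\big|e^{i\omega\cdot(\phi(X)-\phi(X'))}-1\big|^2=2-2\big|\mathbb Ee^{i\omega\cdot\phi(X)}\big|^2 .$$
Suppose there are $s_0\ge1$ and $b_0>0$ such that
$$b(\omega)\ge b_0\qquad\text{whenever }s(\omega)\ge s_0.\tag{14}$$
If $0<s(\omega)<s_0$, take $j=\lceil s_0/s(\omega)\rceil$. Then $b(\omega)\ge b(j\omega)/j^2\ge b_0s(\omega)^2/(4s_0^2)$. The numerator in (3) is at most
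$$\min\Big\{4,\ s(\omega)^2\big(1+(\phi(x)-\bar\phi)^\top\Sigma^{-1}(\phi(x)-\bar\phi)\big)\Big\}.$$
So the claim holds with $c=4s_0^2/b_0$, and it remains to verify (14).

For polynomial features we use Kosov's theorem [17, Corollary 5.2]. It states that a polynomial of degree $r$ with standard deviation $s>0$ under a log-concave measure has a density $p$ satisfying
$$\int|p(y+h)-p(y)|\,dy\le C(r)\,(|h|/s)^{1/r}\qquad\text{for all }h,$$
where $C(r)$ depends only on $r$. With $h=\pi$, the left side is at least $2|\int e^{iy}p(y)dy|$. Applying this to $\omega\cdot\phi$, for each degree up to $r$, gives (14) with $b_0=1$ and $s_0$ depending only on $r$.

For $C^1$ features we follow the argument for Cramér's condition in [18]. By linear independence, the columns of the Jacobians of $\phi$ at points of the ball span $\mathbb R^D$. Hence $(x_1,\dots,x_D)\mapsto\sum_j\phi(x_j)$ is a submersion near some point. The sum of $D$ independent copies of $\phi(X)$ therefore has a nonzero absolutely continuous component. By the Riemann–Lebesgue lemma, $\limsup_{|\omega|\to\infty}|\mathbb Ee^{i\omega\cdot\phi(X)}|<1$, which gives (14).

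**Part 2.** We use an approximate form of the dissociated sets of additive combinatorics [19]. Fix $x_0\in\mathcal B$, and put $\psi(x)=\phi(x)-\phi(x_0)$ and $\zeta=\lambda/(2B)$. Take a longest list $x_1,\dots,x_{n_0}$ for which the $2^{n_0}$ subset sums of the $\psi(x_j)$ are pairwise more than $\zeta$ apart.

These sums lie in a ball of radius $2n_0$. For $n_0\ge1$, comparing volumes gives
$$2^{n_0}\le(1+4n_0/\zeta)^D\le(9n_0B/\lambda)^D .$$
Since $\log(n_0/D)\le n_0/(eD)$, it follows that $n_0\le4D\log(9DB/\lambda)$.

By maximality, every $\psi(x)$ is within $\zeta$ of some $\sum_jc_j\psi(x_j)$ with $c_j\in\{0,\pm1\}$. Let $a^2$ be the average of $|e^{i\omega\cdot\psi(x_j)}-1|^2$ over $1\le j\le n_0$. Then
$$|e^{i\omega\cdot\psi(x)}-1|\le n_0a+\lambda|t|\qquad\text{for all }x\in\mathcal B .$$

Let $\mu$ put mass $\frac12$ on $x_0$ and spread the rest evenly over the list. If $n_0=0$, put all the mass on $x_0$ and set $a=0$. The denominator in (3) is at least $a^2/2+\lambda^2|t|^2$. The numerator is at most
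$$4(n_0a+\lambda|t|)^2\le(8n_0^2+4)\big(a^2/2+\lambda^2|t|^2\big),$$
by the Cauchy–Schwarz inequality.

**Part 3.** We use Dirichlet's pigeonhole argument. Let $u_1,\dots,u_{n_0}$ be the atoms of $\mu_0$, and let $Q=\lfloor\lambda^{-D/(n_0+D)}\rfloor$.

There are more than $Q^{n_0}$ integer vectors $p$ in $[0,Q^{n_0/D}]^D$. For two of them, the fractional parts of $(p\cdot u_j)_{j\le n_0}$ lie in the same cube of side $1/Q$. Their difference is a nonzero $p\in\mathbb Z^D$ with $|p|\le\sqrt D\,Q^{n_0/D}$, such that every $p\cdot u_j$ is within $1/Q$ of an integer.

Take $q(u)=p\cdot u/(2|p|)\in\mathcal F-\mathcal F$ and $t=4\pi|p|$. The denominator in (3) is at most
$$(4\pi/Q)^2+16\pi^2D\lambda^2Q^{2n_0/D}\le80\pi^2D\,\lambda^{2D/(n_0+D)} .$$
The function $e^{2\pi ip\cdot u}$ takes both values $\pm1$ on the unit ball. The numerators at two such points sum to $4$, so one of them is at least $2$. Since $40\pi^2<400$, the claim follows. ■

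## REFERENCES

[1] J. R. Regatti and A. Gupta, "Finite sample analysis of minmax variant of offline reinforcement learning for general MDPs," *IEEE Open J. Control Syst.*, 2022, doi: 10.1109/OJCSYS.2022.3198660.

[2] A. Antos, C. Szepesvári, and R. Munos, "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path," *Mach. Learn.*, vol. 71, 2008.

[3] J. Chen and N. Jiang, "Information-theoretic considerations in batch reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2019.

[4] M. Haußmann, M. M. Çelikok, and M. Kandemir, "Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates," 2026, *arXiv:2605.05791*.

[5] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

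[6] J. D. Chang, M. Uehara, D. Sreenivas, R. Kidambi, and W. Sun, "Mitigating covariate shift in imitation learning via offline data with partial coverage," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[7] M. Uehara and W. Sun, "Pessimistic model-based offline reinforcement learning under partial coverage," in *Proc. Int. Conf. Learn. Represent.*, 2022, *arXiv:2107.06226*.

[8] I. Osband and B. Van Roy, "Model-based reinforcement learning and the eluder dimension," in *Proc. Adv. Neural Inf. Process. Syst.*, 2014.

[9] S. Curi, F. Berkenkamp, and A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[10] K. Hinderer, "Lipschitz continuity of value functions in Markovian decision processes," *Math. Methods Oper. Res.*, vol. 62, 2005.

[11] R. Kannan, G. Bayraksan, and J. R. Luedtke, "Data-driven sample average approximation with covariate information," 2022, *arXiv:2207.13554*.

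[12] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. F. Yang, "Model-based reinforcement learning with value-targeted regression," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[13] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[14] Y. Jin, Z. Yang, and Z. Wang, "Is pessimism provably efficient for offline RL?" in *Proc. Int. Conf. Mach. Learn.*, 2021.

[15] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

[16] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *Proc. ACM Symp. Theory Comput.*, 2021.

[17] E. D. Kosov, "Fractional smoothness of images of logarithmically concave measures under polynomials," *J. Math. Anal. Appl.*, vol. 462, 2018. Numbering follows *arXiv:1605.00162*.

[18] R. N. Bhattacharya and J. K. Ghosh, "On the validity of the formal Edgeworth expansion," *Ann. Statist.*, vol. 6, 1978.

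[19] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.
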